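\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}

\title{A Short Proof of the Regret Bounds for\\ Rising Rested MAB with Linear Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the multi-armed bandit (MAB) problem in which the mean reward of an arm grows linearly with its number of pulls.
We give a short, self-contained proof of the theorem of Amichay and Mansour that the optimal regret is $\tilde\Theta(T^{4/5}K^{3/5})$.
The main tool is an exact formula for the regret of a run.
A short additional argument removes the logarithmic factor.
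\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) problem, a learner pulls one of $K$ arms in each of $T$ time steps and sees only the reward of that arm.
The problem is \emph{rested} if the reward distribution of an arm changes only when the arm is pulled.
It is \emph{rising} if a pull never lowers the mean, as with a skill that improves with practice.
A learner in a rising problem can lose in two ways: it can choose a bad arm, or it can spread its pulls so that no arm reaches its high rewards.

\citet{AM25} studied the case where the means rise linearly, and proved that the optimal regret is $\tilde\Theta(T^{4/5}K^{3/5})$.
Their proof has three technical parts.
A case analysis on where two lines cross identifies the optimal policy.
A chain of confidence bounds, for points, slopes, extrapolated points and their sums, gives the upper bound.
The lower bound minimizes the regret over all allocations of pulls, and treats large and small $K$ separately.

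Our starting point is that, for linear means, the two kinds of loss add up exactly:
\[
\text{regret of a run}\;=\;\sum_{i}N_i\Big(\Delta_i+\frac{L_i}{2}\,(T-N_i)\Big).
\]
Here $N_i$ is the number of pulls of arm $i$, $L_i$ is its slope, and $\Delta_i$ is its gap in average reward over the horizon.
All terms are non-negative, which identifies the optimal policy.
In the lower bound we make every parenthesis large at once, so nothing has to be minimized.
In the upper bound we estimate a single number per arm and work in expectation, so no confidence bounds are needed.

\subsection{Our results}

Let the mean rewards lie in $[0,\Phi]$.
In this summary we assume $\Phi K\le T^2$, so that the exploration length $T^{4/5}/(\Phi K)^{2/5}$ is at least one pull.
The theorems themselves hold for all $K\ge2$, $T\ge1$ and $\Phi>0$.
\begin{itemize}
\item The formula above holds for every run (Lemma~\ref{lem:identity}). Hence dynamic and static regret coincide.
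\item Exploring uniformly and then committing has regret at most $7\,T^{4/5}(\Phi K)^{3/5}(\ln K)^{1/5}$ (Theorem~\ref{thm:upper}).
The bound of Amichay and Mansour has $\ln(\Phi KT)$ in place of $\ln K$.
The proof also covers their algorithm as written (Remark~\ref{rem:redee}).
\item Every learner has regret at least $\frac1{192}\min\{\Phi T,\;T^{4/5}(\Phi K)^{3/5}\}$ on some instance (Theorem~\ref{thm:lower}).
Their lower bound is the case $\Phi=1$.
\item A knockout tournament has regret at most $35\,T^{4/5}(\Phi K)^{3/5}$ (Theorem~\ref{thm:knockout}), so the lower bound is tight up to a constant factor.
\end{itemize}
The first three items give the main theorem of \citet{AM25}, and do not use the fourth.
We do not revisit their instance dependent bounds or their result on unknown horizons.

\subsection{Related Works}

\paragraph{Stochastic stationary MAB}
Our probabilistic tools are standard \citep{LS20}.
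Bounding the gap of the empirically best arm by the expected maximum of the errors is a familiar step in pure exploration \citep{BMS09}.
Hiding the best arm among those that the learner neglects on a symmetric instance goes back to \citet{ACFS02}; see also \citet[Chapter~2]{S19}.

\paragraph{Elimination tournaments}
Median elimination \citep{EMM02} avoids a $\ln K$ factor by halving the set of arms while increasing the sample size.
Knockout tournaments do the same for noisy comparisons \citep{FRPU94,FOPS17}.
Section~\ref{sec:knockout} applies this idea to rising arms.

\paragraph{Rising rested MAB}
\citet{HKR16} showed that a single arm is optimal when rewards are non-decreasing, and \citet{MTPR22} studied noisy concave rewards.
In that setting, \citet{FMT24} proved that the regret is at least $\sum_i\Delta_i\,\E[N_i]$.
Lemma~\ref{lem:identity} supplies the term that makes this an equality for linear means.

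The closest work is \citet{AM25}, and we know of no other proof of their theorem.
We keep their explore-exploit scheme with its two block averages.
We also keep their hard instances, with different constants, and their use of Pinsker's inequality on the first samples of one arm.
We do not rely on any of their lemmas.

\section{Problem Setting and Preliminaries}

\paragraph{Rising rested MAB with linear drift}
Write $[m]=\{1,\dots,m\}$.
There are $K\ge2$ arms and a horizon $T$.
The $n$-th pull of arm $i$ returns a reward $r_i(n)$ with mean
\[
\mu_i(n)=L_in+b_i,\qquad L_i\ge0 .
\]
We use this formula for non-integer $n$ as well.
A random variable $Z$ is $\sigma$-sub-Gaussian if $\E[e^{\lambda Z}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
This implies $\E[Z]=0$ and $\E[Z^2]\le\sigma^2$.
The variables $r_i(n)-\mu_i(n)$ are independent and $1$-sub-Gaussian, and we regard them as drawn before play starts.

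We assume $0\le\mu_i(n)\le\Phi$ for all $n\in[T]$.
(Non-negativity is implicit in \citet{AM25}, who charge at most $\Phi$ for each time step.)
The learner knows $K$, $T$ and $\Phi$, and may randomize.

\paragraph{Policies and regret}
Let $N_i(t)$ count the pulls of arm $i$ in the first $t$ steps, and let $N_i=N_i(T)$.
The \emph{value} of arm $i$ is
\[
a_i=\frac1T\sum_{n=1}^T\mu_i(n)=\mu_i\Big(\frac{T+1}{2}\Big).
\]
Let $i^*$ be an arm of largest value, and let $\Delta_i=a_{i^*}-a_i$.
The regret of a run is
\[
R=Ta_{i^*}-\sum_{i=1}^K\sum_{n=1}^{N_i}\mu_i(n),
\]
and the \emph{static} regret of the learner is $\Re=\E[R]$.
The \emph{dynamic} regret replaces $Ta_{i^*}$ by the largest expected total reward of any policy.

\paragraph{Characterization of the optimal policy}
The next lemma assigns a cost to each pull of each arm.

\begin{lemma}\label{lem:identity}
In every run,
\[
R=\sum_{i=1}^K N_i\,c_i,\qquad\text{where}\qquad c_i=\Delta_i+\frac{L_i}{2}\,(T-N_i).
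\]
\end{lemma}
\begin{proof}
Summing an arithmetic progression gives
\[
\sum_{n=1}^{N_i}\mu_i(n)=N_i\,\mu_i\Big(\frac{N_i+1}{2}\Big)=N_i\Big(a_i-\frac{L_i}{2}(T-N_i)\Big)=N_i\,(a_{i^*}-c_i).
\]
Now sum over $i$ and use $\sum_iN_i=T$.
\end{proof}

All the costs are non-negative, and $R=0$ when $N_{i^*}=T$. This gives the following.

\begin{corollary}\label{cor:opt}
Every run has $R\ge0$. Always pulling $i^*$ is optimal, and the dynamic regret equals $\Re$.
\end{corollary}

\paragraph{Notations}
All our bounds use the exploration length
\begin{equation}\label{eq:tau}
\tau=\max\Big\{\frac12,\;\frac{T^{4/5}}{(\Phi K)^{2/5}}\Big\},
\qquad\text{which satisfies}\qquad
\frac{T^2}{\tau^{3/2}}\le\Phi K\tau .
\end{equation}
The term $\frac12$ accounts for rounding to whole pulls.
When $\Phi K\le T^2$ we have $\Phi K\tau=T^{4/5}(\Phi K)^{3/5}$.

\section{Algorithms for Rising Rested MAB with Linear Drift}\label{sec:upper}

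In this section we prove the upper bound.
The value $a_i$ is one point on the line $\mu_i$, and we estimate it by drawing a line through two sample averages.

Suppose arm $i$ has been pulled $s$ times, where $s+2M\le T$.
(Only Section~\ref{sec:knockout} needs $s>0$.)
Pull it $2M$ more times.
Let $X$ be the average of the first $M$ new rewards and $Y$ the average of the last $M$.
Define
\begin{equation}\label{eq:est}
\hat a_i=(1-w)X+wY,\qquad w=\frac{T-M-2s}{2M}.
\end{equation}
Algorithm~\ref{alg:ee} computes this estimate for each arm and commits to the largest.
All algorithms stop after $T$ pulls, even if they are still exploring.

\begin{algorithm}[ht]
\caption{Explore, then commit to the best estimated value}\label{alg:ee}
\begin{algorithmic}[1]
\State Input: $K$, $T$, $M$
\For{$i\in[K]$}
  \State Pull arm $i$ for $2M$ steps and compute $\hat a_i$ by \eqref{eq:est}, with $s=0$
\EndFor
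\State Choose $J\in\arg\max_i\hat a_i$ and pull it in all remaining steps
\end{algorithmic}
\end{algorithm}

\paragraph{Overview of regret analysis}
The pulls of any arm $j$ have total mean at least $Ta_j-\Phi(T-N_j)$, and the other pulls have non-negative means.
So in every run, and for every arm $j$,
\begin{equation}\label{eq:commit}
R\le\Phi\,(T-N_j)+T\Delta_j .
\end{equation}
For $j=J$, the first term is at most $\Phi$ times the length of the exploration.
The second is controlled by the accuracy of the estimates.

\begin{lemma}\label{lem:est}
The error $\hat a_i-a_i$ is $\sigma_M$-sub-Gaussian, where $\sigma_M^2=T^2/(2M^3)$.
\end{lemma}
\begin{proof}
We have $\E[X]=\mu_i(s+\frac{M+1}{2})$ and $\E[Y]=\E[X]+L_iM$.
Hence $\E[\hat a_i]=\mu_i(s+\frac{M+1}{2}+wM)=a_i$.
Since $0\le s\le T-2M$, both $|w|$ and $|1-w|$ are at most $T/(2M)$.
So the error is a linear combination of $2M$ independent $1$-sub-Gaussian variables, with coefficients at most $T/(2M^2)$ in absolute value.
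The squares of these coefficients sum to at most $\sigma_M^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every integer $M\ge1$, Algorithm~\ref{alg:ee} has regret
\[
\Re\le2KM\Phi+\frac{T^2\sqrt{\ln K}}{M^{3/2}} .
\]
In particular, $M=\lceil\tau(\ln K)^{1/5}\rceil$ gives $\Re\le7\,\Phi K\tau\,(\ln K)^{1/5}$.
\end{theorem}
\begin{proof}
Since $R\le\Phi T$, we may assume $2KM\le T$.
Let $Z_i=\hat a_i-a_i$.
We have $a_{i^*}=\E[\hat a_{i^*}]\le\E[\hat a_J]$, and so $\E[\Delta_J]\le\E[Z_J]$.
By Jensen's inequality and Lemma~\ref{lem:est}, with $\lambda=\sqrt{2\ln K}/\sigma_M$,
\[
\E[Z_J]\le\frac1\lambda\ln\sum_{i=1}^K\E\big[e^{\lambda Z_i}\big]
\le\frac{\ln K}{\lambda}+\frac{\lambda\sigma_M^2}{2}
=\frac{T\sqrt{\ln K}}{M^{3/2}} .
\]
The first claim follows from \eqref{eq:commit}, because $T-N_J\le2KM$.
For the second, $x=\tau(\ln K)^{1/5}$ is at least $1/3$, so $x\le M\le3x$.
By \eqref{eq:tau}, the two terms are at most $6\Phi Kx$ and $\Phi Kx$.
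\end{proof}

\begin{remark}\label{rem:redee}
The algorithm R-ed-EE of \citet{AM25} satisfies the first bound of Theorem~\ref{thm:upper} with $4KM\Phi$ in place of $2KM\Phi$.
This is trivial if $T\le2KM+2M$.
Otherwise R-ed-EE is Algorithm~\ref{alg:ee} with $w$ replaced by $w-d/M\in[\frac12,w]$, where $d=(K-1)M-\frac12$.
The coefficient bound in Lemma~\ref{lem:est} still holds, and the estimate of arm $i$ now has mean $a_i-L_id\le a_i$.
This adds at most $L_{i^*}d$ to our bound on $\E[\Delta_J]$.
Finally $TL_{i^*}d\le2KM\Phi$, since $L_{i^*}\le\Phi/(T-1)$.
\end{remark}

\subsection{Arm elimination without the logarithm}\label{sec:knockout}

This subsection is not needed for the $\tilde\Theta$ bound.
The factor $\ln K$ came from comparing $K$ estimates at once, so we now compare two at a time.

\begin{algorithm}[ht]
\caption{Knockout, then commit}\label{alg:ko}
\begin{algorithmic}[1]
\State Input: $K$, $T$, $M$
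\For{stage $\ell=1,\dots,\lceil\log_2K\rceil$}
  \State Pair the remaining arms in order of index; an unpaired arm advances
  \State Pull each paired arm $2\ell M$ more times and compute \eqref{eq:est} with $\ell M$ in place of $M$
  \State In each pair keep the arm with the larger estimate, breaking ties by index
\EndFor
\State Pull the surviving arm $J$ in all remaining steps
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:knockout}
Algorithm~\ref{alg:ko} with $M=\lceil\tau\rceil$ has regret $\Re\le35\,\Phi K\tau$.
\end{theorem}
\begin{proof}
Stage $\ell$ starts with $\lceil K/2^{\ell-1}\rceil$ arms, so it has at most $K/2^{\ell-1}$ pairs.
The tournament therefore takes at most $\sum_{\ell\ge1}4\ell MK/2^{\ell-1}=16KM$ steps.
If $16KM>T$, then $R\le\Phi T\le32\Phi K\tau$, since $M\le2\tau$.
So assume $16KM\le T$.

Let $W_0=i^*$.
Let $W_\ell$ be the winner of the stage-$\ell$ pair that contains $W_{\ell-1}$, or $W_{\ell-1}$ itself if it is unpaired.
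This sequence ends at $J$.
Condition on the history before stage $\ell$, and suppose $W_{\ell-1}$ is paired.
The drop $a_{W_{\ell-1}}-a_{W_\ell}$ is at most $|Z|$, where $Z$ is the difference between the two estimation errors in that pair.
Both estimates use fresh, independent rewards, so Lemma~\ref{lem:est} gives $\E[Z^2]\le T^2/(\ell M)^3$.
Using $\E|Z|\le\sqrt{\E[Z^2]}$ and summing the drops,
\[
\E[\Delta_J]\le\sum_{\ell\ge1}\frac{T}{(\ell M)^{3/2}}\le\frac{3T}{M^{3/2}} .
\]
By \eqref{eq:commit} and \eqref{eq:tau}, $\Re\le16KM\Phi+3T^2/M^{3/2}\le35\,\Phi K\tau$.
\end{proof}

\section{Lower Bound for Rising Rested MAB with Linear Drift}\label{sec:lower}

In this section we prove the matching lower bound.
We give one arm a slightly larger slope, too slight to detect in the first $t\approx K\tau$ steps.
With constant probability, the learner spends at least a quarter of those steps on other arms.
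After that no choice is cheap.
By Lemma~\ref{lem:identity}, the other arms pay for their gap, and the best arm pays for the pulls it missed.

Set
\[
t=\lfloor\min\{T,K\tau\}\rfloor,\qquad
m=\Big\lfloor\frac{3t}{2K}\Big\rfloor,\qquad
L=\frac{\Phi}{T},\qquad
\varepsilon=\frac{\Phi t}{4T^2}.
\]
These parameters satisfy
\begin{equation}\label{eq:small}
\varepsilon^2m^3\le\tfrac14 .
\end{equation}
Indeed, if $\tau=\frac12$ then $m=0$.
Otherwise $\varepsilon^2m^3\le\frac{27}{128}\cdot\frac{\Phi^2t^5}{K^3T^4}=\frac{27}{128}\big(\frac{t}{K\tau}\big)^5\le\frac{27}{128}$.

We use $K+1$ profiles, all with Gaussian rewards of variance $1$.
In profile $\I_0$ every arm has $\mu_i(n)=(L-\varepsilon)n$.
For $j\in[K]$, profile $\I_j$ differs from $\I_0$ only in that $\mu_j(n)=Ln$.
Since $\varepsilon\le L/4$, all slopes are non-negative and all means lie in $[0,\Phi]$.
We write $P_j$ for probability under $\I_j$.

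\begin{theorem}\label{thm:lower}
For every learner there is a profile $\I_j$ on which $\Re\ge\frac{1}{192}\,\Phi\min\{T,K\tau\}$.
\end{theorem}
\begin{proof}
Let $A_j$ be the event $N_j(t)\le m$.

\emph{Some arm is neglected under $\I_0$.}
In any run, at most $2K/3$ arms receive more than $3t/(2K)$ of the first $t$ pulls.
So at least $K/3$ of the events $A_j$ occur, and we can fix an arm $j$ with $P_0(A_j)\ge1/3$.

\emph{It is still neglected under $\I_j$.}
To decide whether $A_j$ occurs, run the learner until it completes step $t$ or asks for pull $m+1$ of arm $j$.
This reads only the learner's random seed, the rewards of the other arms, and $r_j(1),\dots,r_j(m)$.
These variables are independent, and their laws under $\I_0$ and $\I_j$ differ only by a shift of $\varepsilon n$ in the mean of $r_j(n)$.
The KL-divergence between the two joint laws is therefore $\frac12\sum_{n=1}^m(\varepsilon n)^2$, which is at most $\frac18$ by \eqref{eq:small}.
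Pinsker's inequality states that $|P(A)-Q(A)|\le\sqrt{\mathrm{KL}(P\|Q)/2}$ for all distributions $P,Q$ and events $A$.
It gives
\[
P_j(A_j)\ge\frac13-\frac14=\frac1{12}.
\]

\emph{Neglecting it makes every pull costly.}
On $A_j$ we have $T-N_j\ge t-m\ge t/4$, since $K\ge2$.
Under $\I_j$, the costs in Lemma~\ref{lem:identity} then satisfy
\[
c_j=\frac L2\,(T-N_j)\ge\frac{\Phi t}{8T},
\qquad\qquad
c_i\ge\Delta_i=\frac{\varepsilon(T+1)}{2}\ge\frac{\Phi t}{8T}\quad(i\ne j).
\]
There are $T$ pulls in all, so $R\ge\Phi t/8$ on $A_j$.
Since $R\ge0$ in every run, $\Re\ge\Phi t/96$.
Finally $t\ge\frac12\min\{T,K\tau\}$, because $\min\{T,K\tau\}\ge1$.
\end{proof}

\section{Discussion}

Corollary~\ref{cor:opt} and Theorems~\ref{thm:upper} and~\ref{thm:lower} prove the $\tilde\Theta(T^{4/5}K^{3/5})$ bound on the dynamic regret.
Adding Theorem~\ref{thm:knockout} and the trivial bound $R\le\Phi T$, the optimal worst case regret is
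\[
\Theta\Big(\min\big\{\Phi T,\;\;T^{4/5}(\Phi K)^{3/5}+\Phi K\big\}\Big)
\]
for all $K\ge2$, $T\ge1$ and $\Phi>0$, with absolute constants.
The term $\Phi K$ is the cost of trying each arm once, and it matters only when $\Phi K>T^2$.

The proof of Theorem~\ref{thm:knockout} uses only the means and variances of the estimates.
The same rate therefore holds for independent rewards of variance at most $1$, with no sub-Gaussian assumption.

\end{document}
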